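# Stochastic search for global minimum with local steps, no clock and no memory

Claude

*Autonomous unpublished manuscript*

We construct a time-homogeneous search with arbitrarily short steps which stores only its current point and is not told the minimal value. From almost every starting point it converges in probability to the global minimizers of every continuous function on a compact connected metric space. We compute its error exponents. On two-well functions on tori of dimension at least two, and among local rules that move nondegenerately on a plateau, we show that exponents of this form are the best possible and that almost sure convergence cannot hold. For Morse functions on a torus, a gradient version has a linear rate in probability, and in dimension at least two there is a deterministic version.

*Keywords:* Global optimization; Foias operator; Records; Renewal theory; Simulated annealing

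This paper asks how little a search $X_t=T(X_{t-1},\mathbf Y_{t-1})$ needs in order to find a global minimum. Ombach [12] proved convergence in probability, using a Lyapunov function for the Foias operator, when the objective decreases in the mean at every non-optimal point. A search with steps shorter than $\delta$ cannot satisfy this hypothesis at a point which is the best within distance $\delta$. Accordingly, the evolutionary algorithm in [12] samples from a distribution that reaches the global minimum directly.

The published convergent searches with short steps that we know use some other resource. Simulated annealing needs a clock to lower the temperature [9,10,14]. Adaptive variants also use the best value found so far, or an approximation of the minimal value [7,11]. The time-homogeneous diffusions studied by Benaïm and Miclo [2] need the minimal value itself.

Our main result, Theorem 1, shows that all these resources can be given up at once, with no assumption on the objective beyond continuity. The reason is that random trials improve on one another at rate $1/t$, whatever the function [13]. If each improvement causes an escape with probability $\theta$, a well holds the search for longer than $t$ with probability about $t^{-\theta}$. When $\theta$ increases with the objective, the deepest well has the heaviest tail and eventually holds almost all the mass. Concentration caused by heavy-tailed sojourns is familiar from trap models [3] and intermittent maps [5]. What we add is a way to produce correctly ordered tails from local values of an unknown function. The results concern what is possible; we claim no gain in speed over methods that store their best point.

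Theorem 1 is proved in Sections 2–4, where a general estimate for the Foias operator replaces the Lyapunov function. Section 5 combines the search with the gradient method. Section 6 gives the limits on local searches, and Section 7 treats the deterministic case.

**1.** Let $A$ be a compact connected metric space and $\nu$ a nonatomic Borel probability measure on $A$ which is positive on nonempty open sets. Let $f:A\to\mathbb R$ be continuous, $f^*=\min f$ and $A^*=\{f=f^*\}$. We do not normalize $f^*$, since the search must not know it.

Fix a step length $\delta>0$ and a continuous, strictly increasing function $\theta:\mathbb R\to(0,1)$, for instance $\theta(v)=1/(1+e^{-v})$. Let $B(x,\rho)$ be the open ball, $B(x)=B(x,\delta)$ and
$$Q(x,\cdot)=\nu(\,\cdot\mid B(x)).$$
Split $A$ into finitely many Borel cells of positive measure and diameter less than $\delta$. The Voronoi cells of a maximal $\delta/3$-separated set will do. Let $N(x)$ be the cell containing $x$.

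We write $z\preceq x$ if $f(z)<f(x)$, or if $f(z)=f(x)$ and $\iota(z)\le\iota(x)$, where $\iota:A\to\mathbb R$ is a fixed Borel injection. The map $\iota$ only breaks ties, and is not needed if the level sets of $f$ are null.

**The Algorithm.** At the current point $x$:

1. Draw a trial point $z$ from $\nu(\,\cdot\mid N(x))$.
2. If $z\not\preceq x$, stay at $x$.
3. If $z\preceq x$, move to $z$ with probability $1-\theta(f(x))$. With the remaining probability, discard $z$ and move to a new point drawn from $Q(x,\cdot)$, whatever its value.

A step uses only the two values $f(x)$ and $f(z)$ and is shorter than $\delta$. Every move goes to a fresh sample, so no counter or record is hidden in the digits of the state. The probability of a successful trial is
$$u(x)=\nu(\{z\preceq x\}\mid N(x)).$$
Let $v_1,\dots,v_m$ be the essential infima of $f$ on the cells.

THEOREM 1. *Let $f$ be any continuous function on $A$.*

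(i) *The set $\{u=0\}$ is $\nu$-null. If $X_0$ lies outside it almost surely, then for every $\varepsilon>0$:*
$$\lim_{t\to\infty}\operatorname{Prob}(\operatorname{dist}(X_t,A^*)<\varepsilon)=1.$$

(ii) *If $X_0$ has law $\nu$, then for every $v>f^*$:*
$$\operatorname{Prob}(f(X_t)\ge v)\le t^{\,\theta(f^*)-\theta(v)+o(1)},\tag{1}$$
*with equality when $v$ is one of the numbers $v_i$.*

(iii) *If $X_0$ has law $\nu$ and $A^*$ lies in the interior of one cell, then $t\,\nu\{f<f(X_t)\}$ is bounded in probability.*

The exponent in (1) is that of the Gibbs weight for the energy $\theta\circ f$ at inverse temperature $\log t$. Statement (iii) gives the order of accuracy of pure random search. For a unique nondegenerate minimizer interior to a cell in $\mathbb R^d$, with Lebesgue measure, it gives an error of order $t^{-2/d}$. The Gibbs measure just mentioned has an error of order $1/\log t$.

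Cells can usually be replaced by balls. Throughout the paper the flat torus $\mathbb T^d$ carries Lebesgue measure $\nu$, and there we take $\delta<1/20$.

PROPOSITION 1. *Let $A=\mathbb T^d$ and $N(x)=B(x)$. Let $Z$ be the set of points $a$ which minimize $f$ on $\overline{B(a)}$, and assume that each $a\in Z$ is the only minimizer in that ball. Then* (i) *and* (ii) *hold, the $v_i$ being the values of $f$ on $Z$. Statement* (iii) *holds if $A^*$ is a single point.*

The assumption is satisfied for all small $\delta$ if $f$ has finitely many local minimizers. If the level sets of $f$ are null, this version also satisfies the continuity condition (A) of [12].

Below, $K$ and $c$ are positive constants which may change from line to line. They may depend on $f$ and on the algorithm, but not on time.

**2.** We begin with a property of the random walk $Q$.

LEMMA 1. *There are $M$, $L$ and $c$ such that $Q(x,\cdot)\le M\nu$ and $Q^L(x,\cdot)\ge c\nu$ for all $x$.*

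*Proof.* Cover $A$ by $L-1$ balls of radius $\delta/4$, and let $\beta>0$ be the least of their measures. Each $B(x)$ contains one of them, so the density of $Q(x,\cdot)$ on $B(x)$ lies in $[1,1/\beta]$. By connectedness, any two points are joined by a chain of $L-1$ of these balls, repetitions allowed, in which consecutive balls meet. Points of consecutive balls are less than $\delta$ apart. Hence $Q^L(x,\cdot)\ge\beta^{L-1}\nu$. □

Now consider any search whose transition kernel has the form
$$P(x,\cdot)=D(x,\cdot)+\kappa(x)J(x,\cdot),\qquad \kappa(x)=1-D(x,A),$$
where $D$ is sub-Markov and $J$ is Markov. We call a step made with $J$ a *kick*. The Foias operator is $P\mu(C)=\int P(x,C)\,\mu(dx)$, and $D\mu$ is defined in the same way. Put
$$r_C(t)=D^t\nu(C),\qquad r(t)=r_A(t).$$
Thus $r(t)$ is the probability that the search started from $\nu$ makes no kick in $t$ steps. Call a Borel set $C$ *admissible* if $D(x,C)=0$ for $x\notin C$. In that case $r_C$ is nonincreasing.

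THEOREM 2. *Assume that:*

(**K1**) *$\kappa>0$ almost everywhere, and for some $M,L,c$ and all $x$, $J(x,\cdot)\le M\nu$ and $J^L(x,\cdot)\ge c\nu$.*

(**K2**) *For some $K_0$ and all $n\ge1$, $r(n-1)-r(n)\le K_0\,r(n)/n$.*

*Then, for all admissible $C$ and $t\ge2L$, with constants independent of $C$:*
$$c\,\frac{t\,r_C(t)}{\sum_{n=0}^t r(n)}\;\le\;P^t\nu(C)\;\le\;K\,\frac{\sum_{n=0}^t r_C(n)}{t\,r(t)}.\tag{2}$$

*Proof.* Start from $\nu$ and count time $0$ as a kick. Let $\lambda_s$ be the law of $X_s$ restricted to the event of a kick at time $s$. Let $j_s$ be its mass and $V(t)=\sum_{s\le t}j_s$. Then $\lambda_s\le Mj_s\nu$.

We first show that, with $\ell=L-1$ and some $c_0>0$,
$$\lambda_{s+\ell}\ge c_0\,j_s\,\nu\qquad(s\ge0).\tag{3}$$
Let $E=\{\kappa\ge\eta\}$ and run the chain with kernel $J$ from any point $x$. The probability that it is outside $E$ at one of the times $1,\dots,\ell$ and lies in a set $C'$ at time $L$ is at most $\ell M^2\nu(A\setminus E)\nu(C')$. For small $\eta$ this is at most $c\nu(C')/2$. So the search started from $J(x,\cdot)$ makes $\ell$ kicks in a row and ends in $C'$ with probability at least $\eta^\ell c\nu(C')/2$. For $s\ge1$ the measure $\lambda_s$ is $j_s$ times a mixture of the measures $J(x,\cdot)$, and $\lambda_0=\nu\ge J(x,\cdot)/M$. This proves (3).

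Decomposing at the last kick gives $P^t\nu=\sum_{s\le t}D^{t-s}\lambda_s$. Therefore
$$P^t\nu(C)\le M\sum_{s\le t}j_s\,r_C(t-s),\qquad P^{t+\ell}\nu(C)\ge c_0\sum_{s\le t}j_s\,r_C(t-s).\tag{4}$$
Take $C=A$. The second inequality gives
$$\sum_{s\le t}j_s\,r(t-s)\le\frac1{c_0},\qquad V(t)\le\frac1{c_0\,r(t)}.\tag{5}$$
The first, summed over time, gives $t+1\le MV(t)\sum_{n\le t}r(n)$. Since $P^t\nu(C)\ge c_0r_C(t)V(t-\ell)$ by (4), the lower bound in (2) follows.

For the upper bound we estimate a single $j_t$. The device is borrowed from renewal theory with infinite mean, cf. [6,8]. If there is a kick at time $t$, then $t$ is the sum of the gaps between consecutive kicks in $[0,t]$. The probability of consecutive kicks at $a$ and $a+n$, together with a kick at $t$, is at most $M^2j_a\,(r(n-1)-r(n))\,j_{t-a-n}$. By (K2) and (5),
$$t\,j_t\le M^2K_0\sum_{a<t}j_a\sum_{n=1}^{t-a}r(n)\,j_{t-a-n}\le KV(t)\le\frac K{r(t)}.$$

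Now split the first sum in (4). For $s>t/2$ we have $j_s\le K/(t\,r(t))$. For $s\le t/2$, monotonicity gives $r_C(t-s)\le(2/t)\sum_{n\le t}r_C(n)$, and these $j_s$ add up to at most $K/r(t)$. This proves the upper bound. □

**3.** We return to the Algorithm, with $N(x)$ a cell or, on the torus, a ball. To cover all the cases needed, we also allow the relation $z\preceq x$ to be simply $f(z)\le f(x)$. Assume that there are finitely many disjoint Borel sets $W_i$ of positive measure, called *wells*, and numbers $b_i,b>0$ such that:

(**W1**) For $x\in W_i$ we have $\nu(N(x))=b_i$,
$$\{z\in N(x):z\preceq x\}=\{z\in W_i:z\preceq x\},\qquad \nu\{z\in W_i:z\preceq x\preceq z\}=0.$$

(**W2**) The union of the wells is a neighbourhood of $A^*$, and $u\ge b$ outside it.

In the setting of Theorem 1 the cells themselves are such wells. Put $v_i=\operatorname{ess\,inf}_{W_i}f$ and $\alpha=\theta(\max f)<1$. Note that $\min_iv_i=f^*$.

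From a point of a well, a kick is a move made with $Q$. There $\kappa=\theta(f)u$ and $J=Q$. From a point outside the wells, every move counts as a kick. There $\kappa=u$, $D(x,\cdot)=(1-u(x))\delta_x$, and $J$ has a bounded density with $J\ge\theta(f^*)Q$.

The kernel $D$ preserves each well and increases neither $f$ nor $u$. Writing $r_i=r_{W_i}$, we have
$$r=r_0+\sum_{i\ge1}r_i,\qquad 0\le r_0(t)\le(1-b)^t,$$
where $r_0$ is the mass outside the wells.

LEMMA 2. *For every well, $0\le s\le1$ and $v\in\mathbb R$:*

(a) $D^t\nu(W_i\cap\{u>s\})\le(1-s)^{t+1}r_i(t)$;

(b) $r_i(t)-r_i(t+1)\le\alpha\,r_i(t)/(t+2)$;

(c) $D^t\nu(W_i\cap\{f\ge v\})\le Kt^{-\theta(v)}$ *for $t\ge1$*;

(d) $r_i(t)=t^{-\theta(v_i)+o(1)}$.

*Proof.* By (W1), $u$ is the distribution function of the order $\preceq$ under $b_i^{-1}\nu|_{W_i}$, and this order has no atoms. So $u$ carries this measure to Lebesgue measure on $[0,p_i]$, where $p_i=\nu(W_i)/b_i\le1$. Almost everywhere on $W_i$ we have $f=\Phi(u)$, where $\Phi$ is the quantile function of $f$. It is nondecreasing and $\Phi(0+)=v_i$. Extend it by a constant to $[0,1]$ and put $\vartheta=\theta\circ\Phi$.

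At a point $x\in W_i$ the trial succeeds with probability $u(x)$, and then $u(z)$ is uniform on $[0,u(x)]$. Until the first kick, $u$ therefore evolves as a running minimum. More precisely, let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$, let $\zeta_t=\min_{n\le t}\xi_n$, and put
$$\pi_t=\mathbf 1_{\{\xi_0\le p_i\}}\prod_{1\le n\le t:\ \xi_n<\zeta_{n-1}}\bigl(1-\vartheta(\zeta_{n-1})\bigr).$$
Then $D^t\nu(W_i\cap\{u\in I\})=b_i\,\mathbb E[\pi_t;\ \zeta_t\in I]$ for Borel sets $I$.

Given $\zeta_t>s$, the vector $(\xi_n)_{n\le t}$ has the law of $(s+(1-s)\xi_n)_{n\le t}$. This substitution keeps the record times and increases every variable, so it does not increase $\pi_t$. This proves (a).

Integrating (a) in $s$ gives $\mathbb E[\pi_t\zeta_t]\le\mathbb E\pi_t/(t+2)$. Since
$$r_i(t)-r_i(t+1)=b_i\,\mathbb E[\pi_t\,\zeta_t\,\vartheta(\zeta_t)],$$
we obtain (b).

If $\Phi(\zeta_t)\ge v$, every factor of the product is at most $1-\theta(v)$. The events $\{\xi_n<\zeta_{n-1}\}$ are independent and have probabilities $1/(n+1)$ [13]. So the left side of (c) is at most $\prod_{n=1}^t(1-\theta(v)/(n+1))$, which proves (c).

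Taking $v=v_i$ in (c) gives the upper bound in (d). For the lower bound fix $s>0$ and split according to whether $\zeta_t\le s$. By (a),
$$r_i(t)-r_i(t+1)\le\Bigl(\frac{\vartheta(s)}{t+2}+(1-s)^{t+1}\Bigr)r_i(t).$$
Together with (b), this gives $r_i(t)\ge c\,t^{-\vartheta(s)}$, with $c$ depending on $s$. Let $s\to0$. □

**4.** *Proof of Theorem* 1. We use only (W1) and (W2). On each well $u$ is uniformly distributed, so $\{u=0\}$ is null. With Lemma 1 this gives (K1).

From Lemma 2(b) and the inequality $1-\alpha y\ge(1-y)^\alpha$ we get
$$r_i(t)\ge\Bigl(\frac{n+1}{t+1}\Bigr)^{\alpha}r_i(n)\qquad(n\le t).$$
Since $r_0$ decays exponentially, (K2) follows from Lemma 2(b). We also have, for $t\ge1$,
$$r(n)\le K\Bigl(\frac t{n+1}\Bigr)^\alpha r(t)\quad(n\le t),\qquad r(t)=t^{-\theta(f^*)+o(1)}.\tag{6}$$

The set $C=\{f\ge v\}$ is admissible, and $\sum_{n\le t}r_C(n)\le Kt^{1-\theta(v)}$ by Lemma 2(c). The upper bound in (2) now gives (1). If $v=v_i$, then $r_C\ge r_i$, and Lemma 2(d) with the lower bound in (2) gives equality. This proves (ii).

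By compactness, $\{\operatorname{dist}(\cdot,A^*)\ge\varepsilon\}\subset\{f\ge v\}$ for some $v>f^*$. So (i) holds for the initial law $\nu$, and hence for every law with a bounded density. From a point with $u(x)>0$ a first successful trial occurs almost surely, and the next state has a bounded density. The Markov property and dominated convergence give (i) in general.

For (iii) take the admissible set $C=\{u>R/t\}$. Lemma 2(a) gives $r_C(n)\le e^{-nR/t}r(n)+r_0(n)$. By (2) and (6),
$$\operatorname{Prob}(t\,u(X_t)>R)\le Kt^{\alpha-1}\Bigl(1+\sum_{n\le t}\frac{e^{-nR/t}}{(n+1)^{\alpha}}\Bigr)\le K\bigl(t^{\alpha-1}+R^{\alpha-1}\bigr).$$
Thus $t\,u(X_t)$ is bounded in probability. If one well $W_i$ is a neighbourhood of $A^*$, it contains $\{f<v\}$ for some $v>f^*$. For $x$ in that set, $\nu\{f<f(x)\}\le b_iu(x)$. Together with (ii), this proves (iii). □

*Proof of Proposition* 1. Distinct points of $Z$ are more than $\delta$ apart, so $Z$ is finite. It contains $A^*$. For small $\eta<\delta/2$, each $a\in Z$ is still the only minimizer of $f$ in $\overline{B(a,\delta+\eta)}$. Put
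$$W_a=\{x\in B(a,\delta+\eta):f(x)<f(a)+\varepsilon\},$$
with $\varepsilon$ so small that $W_a\subset B(a,\eta)$. These sets are disjoint. For $x\in W_a$ we have $W_a\subset B(x)\subset B(a,\delta+\eta)$, which gives (W1).

The function $Q(x,\{f<f(x)\})$ is lower semicontinuous, is at most $u$, and is positive outside $Z$. It is therefore bounded away from zero on the compact complement of the wells. This gives (W2), and the previous proof applies. □

**5.** As in [12], we can combine the search with a deterministic local method. The next theorem shows that the linear rate of the gradient method survives.

Let $f$ be a $C^2$ Morse function on $\mathbb T^d$ and let $\theta$ be Lipschitz. Choose $h>0$ such that $h\|\nabla^2f\|\le1/2$ and $h|\nabla f|<\delta$ everywhere. Put
$$\varphi(x)=x-h\nabla f(x),\qquad G(x)=\log\frac{e\delta}{h|\nabla f(x)|}\ge1.$$

**The Gradient Algorithm.** At the current point $x$:

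1. Draw $z$ from $Q(x,\cdot)$.
2. If $f(z)\ge f(x)$, move to $\varphi(x)$ with probability $\min\{1,(G(x)/G(\varphi x))^{\theta(f(x))}\}$. At critical points this number is read as $1$.
3. In all other cases move to a new point drawn from $Q(x,\cdot)$.

THEOREM 3. *Let $X_0$ have law $\nu$. Let $v>f^*$ be a number not exceeding the value of $f$ at any non-global local minimizer. Then, for all $\eta>0$ and $t\ge1$:*
$$\operatorname{Prob}\bigl(f(X_t)-f^*>e^{-\eta t}\bigr)\le K\bigl(\eta^{1-\theta(f^*)}+t^{\theta(f^*)-\theta(v)}\bigr).$$

*Proof.* The moves in step 3 are the kicks, so $J=Q$ and $D(x,\cdot)=(1-\kappa(x))\delta_{\varphi x}$. Here let $u(x)=Q(x,\{f<f(x)\})$, so that $\kappa\ge u$. The zeros of $u$ are local minimizers. They form a finite set $Z\supset A^*$, and (K1) holds.

The choice of $h$ gives $f(\varphi x)\le f(x)$ and $|G(\varphi x)-G(x)|\le\log2$. Around each $a\in Z$ choose a small open ball $W_a$ on which, for some $\beta>0$,
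$$|\varphi x-a|\le e^{-\beta}|x-a|,\qquad G(\varphi x)\ge G(x)+\beta,\qquad u(x)\le K|x-a|\le\tfrac12.$$
The first two bounds follow from nondegeneracy. For the third, the successful trial points lie in
$$(B(x)\setminus B(a))\ \cup\ \{f(a)\le f\le f(a)+K|x-a|^2\}.$$
Both sets have measure $O(|x-a|)$, because a Morse function satisfies $\nu\{|f-f(a)|\le\varepsilon\}=O(\varepsilon^{1/2})$. Outside these balls $\kappa\ge b>0$, by lower semicontinuity of $u$.

Let $y\in W_a$, $y\ne a$, and $y_n=\varphi^ny$. Both $u(y_n)$ and $\theta(f(y_n))-\theta(f(a))$ decay geometrically. So the product
$$D^t(y,A)=\prod_{n<t}(1-u(y_n))\Bigl(\frac{G(y_n)}{G(y_{n+1})}\Bigr)^{\theta(f(y_n))}$$
is comparable, uniformly in $y$ and $t$, to $(G(y)/G(y_t))^{\theta(f(a))}$. For $t\ge1$ it therefore lies between $c\,t^{-\theta(f(a))}$ and $KG(y)\,t^{-\theta(f(a))}$.

For a noncritical point $x$, let $\sigma$ be the time at which its orbit enters one of the balls. If $\sigma>t/2$, then $D^t(x,A)\le(1-b)^{t/2}$. If $\sigma\le t/2$ and the ball is $W_a$, then
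$$D^t(x,A)\le K(1-b)^\sigma(G(x)+\sigma)\,t^{-\theta(f(a))}\le KG(x)\,t^{-\theta(f(a))},$$
and also $\kappa(\varphi^tx)\le K/t$. Since $G$ is integrable, $r(t)$ is comparable to $t^{-\theta(f^*)}$. Moreover,
$$r(t)-r(t+1)\le(1-b)^{t/2}+Kr(t)/t,$$
so (K2) holds.

Take the admissible set $C=\{f>f^*+e^{-\eta t}\}$. If the orbit of $x$ enters the ball of a global minimizer by time $n/2$, then $f(\varphi^nx)-f^*\le Ke^{-\beta n}$. Hence $r_C(n)\le Kn^{-\theta(v)}$ for $n\ge K(1+\eta t)$. For smaller $n$ use $r_C\le r$. The upper bound in (2) gives the theorem for $t\ge2L$, and enlarging $K$ covers the remaining $t$. □

**6.** We now show that two features of Theorem 1 are forced: convergence holds only in probability, and the exponents are increments of one function with values in $[0,1]$.

Let $A=\mathbb T^d$ with $d\ge2$. A *local rule* assigns to each objective $f$ a Markov kernel $P_f$ such that $P_f(x,B(x))=1$ and $P_f(x,\cdot)$ depends only on $x$ and $f|_{B(x)}$. Such a rule may use all of $f|_{B(x)}$. Call it *nondegenerate* if, for the constant function $1$, its kernel has a bounded density which is bounded away from zero near the diagonal.

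Fix points $a_1,a_2$ at distance $1/2$. For distinct $v,w\in(0,1)$ put
$$f_{v,w}(x)=1-(1-v)\bigl(1-|x-a_1|/\delta\bigr)_+-(1-w)\bigl(1-|x-a_2|/\delta\bigr)_+.$$
This is a plateau with two wells whose bottoms are at levels $v$ and $w$. Start the search from $\nu$ and define its error exponent:
$$\gamma(v,w)=\liminf_{t\to\infty}\frac{-\log\operatorname{Prob}(f_{v,w}(X_t)\ge\max(v,w))}{\log t}.$$

THEOREM 4. *Suppose that a nondegenerate local rule, started from $\nu$, converges in probability to the global minimizer of every $f_{v,w}$. Then:*

(i) *On each $f_{v,w}$, almost surely, $f_{v,w}(X_t)\ge\max(v,w)$ infinitely often.*

(ii) *There is a nondecreasing function $\Theta:(0,1)\to[0,1]$ such that*
$$\gamma(v,w)\le|\Theta(w)-\Theta(v)|\tag{7}$$
*whenever $\Theta$ is continuous at $w$.*

*Conversely, the Algorithm with $N(x)=B(x)$, counting ties as successes, is a nondegenerate local rule. It converges in probability on every $f_{v,w}$, and $\gamma(v,w)=|\theta(w)-\theta(v)|$.*

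In particular, for levels $w_1<\dots<w_n$ outside a countable set, $\sum_k\gamma(w_k,w_{k+1})\le1$. Statement (i) also explains why the method of [12] had to be replaced. Its hypotheses make $f(X_t)$ a supermartingale, and so imply almost sure convergence.

*Proof.* Let $U_k=B(a_k,3\delta)$ for $k=1,2$. Let $F$ be the complement of $U_1\cup U_2$, and let $F'\supset F$ be the set of points at distance at least $2\delta$ from both centres. Locality has the following consequences. On $F'$ the kernel is that of the constant function. Every step into $F$ starts in $F'$, and no step joins $U_1$ and $U_2$. On $U_1$ the kernel depends only on $v$, and on $U_2$ only on $w$.

(i) Let $v<w$, the other case being symmetric. Suppose that the search eventually stays in $U_1$ with positive probability. The law of $X_t$ restricted to $F$ is absolutely continuous for each $t$. Considering the last visit to $F$, or time $0$ if there is none, we get
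$$\int_{F\cup U_1}\operatorname{Prob}_x(X_t\in U_1\text{ for all }t\ge1)\,\nu(dx)>0.$$
The integral does not depend on $w$. Replacing $w$ by a number below $v$ contradicts convergence to $a_2$. Since $f_{v,w}\ge w$ outside $U_1$, (i) follows. By the Borel–Cantelli lemma it also implies $\gamma\le1$.

(ii) For $0<\varepsilon<1/2$ put
$$\Gamma=\sum_{t\ge0}(1-\varepsilon)^tP^t(\nu|_F).$$
We claim that, with constants independent of $\varepsilon$,
$$c\,\Gamma(F')\,\nu|_F\le\Gamma|_F\le K\,\Gamma(F')\,\nu|_F.\tag{8}$$
The upper bound holds because steps into $F$ have a bounded density and start in $F'$, while $\Gamma(F')\ge\nu(F)$. For the lower bound, note that $F'$ is connected and is the closure of its interior. The chain argument of Lemma 1, applied inside $F'$, gives an $L$ with $P^L(x,\cdot)\ge c\nu|_F$ for all $x\in F'$. Now use $\Gamma\ge(1-\varepsilon)^LP^L\Gamma$.

Define
$$H_k(\varepsilon)=1+\int_F\sum_{t\ge1}(1-\varepsilon)^t\operatorname{Prob}_x(X_1,\dots,X_t\in U_k)\,\nu(dx).$$
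Then $1\le H_k\le1/\varepsilon$. The function $H_1$ depends only on $v$, and $H_2$ only on $w$. Decomposing at the last visit to $F$ and using (8), we see that $\Gamma(F\cup U_k)$ is comparable to $\Gamma(F')H_k$. The total mass of $\Gamma$ is $\nu(F)/\varepsilon$. Consequently
$$\frac{H_2}{H_1+H_2}\le K\varepsilon\,\Gamma(F\cup U_2)\le K\varepsilon\sum_{t\ge0}(1-\varepsilon)^t\,P^t\nu(F\cup U_2).\tag{9}$$

Let $v<w$. The right side of (9) tends to zero as $\varepsilon\to0$. It is $O(\varepsilon^{g})$ for every $g$ with $0<g<\gamma(v,w)$. Hence $H_2/H_1$ has the same two properties. Put
$$\Theta_k=1-\limsup_{\varepsilon\to0}\frac{\log H_k(\varepsilon)}{\log(1/\varepsilon)}\in[0,1].$$
We obtain $\Theta_2(w)-\Theta_1(v)\ge\gamma(v,w)\ge0$ for $v<w$. Symmetrically, $\Theta_1(v)-\Theta_2(w)\ge\gamma(v,w)\ge0$ for $v>w$.

Thus $\Theta_1(v)\le\Theta_2(w)\le\Theta_1(v')$ whenever $v<w<v'$. So $\Theta=\Theta_1$ is nondecreasing and agrees with $\Theta_2$ at its points of continuity. This proves (7).

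For the converse, the stated version of the Algorithm has kernel $Q$ on a constant function. On $f_{v,w}$ the balls $B(a_k,\delta/2)$ satisfy (W1). Condition (W2) holds because $u=1$ on the plateau and $u$ is bounded away from zero on the outer parts of the two cones. Section 4 then gives convergence and equality in (1). □

**7.** For smooth objectives the random steps can be removed too, leaving a random initial point as in the last section of [12]. There, global asymptotic stability was shown to imply convergence in probability. Here convergence in probability will hold although almost no orbit converges.

Let $d\ge2$. Fix $\omega\in\mathbb R^d$ with $|\omega|<\delta$ and
$$|k\cdot\omega|\ge c|k|^{1-d}\qquad(k\in\mathbb Z^d\setminus\{0\}).$$
A small multiple of $(1,2^{1/d},\dots,2^{(d-1)/d})$ is an example. Let $\theta$ be Lipschitz, put $p=2-\theta$, and consider the equation
$$\dot x=e^{-1/g(x)}\,\omega,\qquad g(x)=|\nabla f(x)|^{p(f(x))},\tag{10}$$
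whose right side is zero at critical points. For $f$ of class $C^2$, both $g$ and the vector field are Lipschitz. The time-one map $S$ is a deterministic local rule. Irrational flows with several stopping points are studied in [1]; in (10) the objective determines the points and their strengths.

THEOREM 5. *Let $f$ be a $C^2$ Morse function on $\mathbb T^d$, $d\ge2$. If $X_0$ has an absolutely continuous law and $X_t=S(X_{t-1})$, then $\operatorname{dist}(X_t,A^*)\to0$ in probability. Almost every orbit of the flow is dense.*

We need a known filling estimate, see [4], and recall its proof.

LEMMA 3. *There is $K_1$ such that, for $0<\rho<1/2$, every segment $\{x+s\omega:0\le s\le K_1\rho^{1-d}\}$ meets every ball of radius $\rho$.*

*Proof.* Let $\chi\ge0$ be smooth, supported in the open unit ball, with integral $1$. Expand $\rho^{-d}\chi((\cdot-y)/\rho)$ in a Fourier series. Average it over $0\le s\le\tau$ along the segment, with a triangular weight. The constant term contributes $1$, and the others at most
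$$K\tau^{-2}\sum_{k\ne0}|\hat\chi(\rho k)|\,|k\cdot\omega|^{-2}.$$
For $|k|\le R$ the numbers $k\cdot\omega$ are at least $cR^{1-d}$ apart. The inverse squares of the nonzero ones therefore add up to at most $KR^{2d-2}$. Summing over $R=2^j/\rho$ and using the rapid decay of $\hat\chi$ bounds the error by $K\tau^{-2}\rho^{2-2d}$. So the average is positive when $\tau\rho^{d-1}$ is large. □

*Proof of Theorem* 5. For almost every $x$, the dense half-line $\{x+s\omega:s\ge0\}$ avoids the critical points, and the orbit traverses all of it. This gives the last assertion. For the first it suffices, by approximation in total variation, to take $X_0$ uniform.

Fix $0<\eta<1/4$. At a critical point $a$ with Hessian $H_a$,
$$g(x)=(1+o(1))\,|H_a(x-a)|^{p(f(a))}\qquad(x\to a).$$
Put $\rho_a=(\log t)^{-1/p(f(a))}$. Call
$$\{|H_a(x-a)|\le(1+2\eta)\rho_a\}\quad\text{and}\quad\{|H_a(x-a)|\le(1-3\eta)\rho_a\}$$
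the *outer* and *inner* ellipsoids of $a$. Since $p>1$, for large $t$ we have $g>(1+\eta)/\log t$ outside the outer ellipsoids, and $g\le(1-2\eta)/\log t$ on the inner ones. The radii $\rho_a$ have a common value $\rho$ at the global minimizers. At all other critical points $\rho_a=o(\rho)$, because $p$ is strictly decreasing.

By Lemma 3, the segment $I=\{X_0+s\omega:0\le s\le K\rho^{1-d}\}$ meets the inner ellipsoid of a global minimizer, with $K$ independent of $\eta$. Lift the line and the ellipsoids to $\mathbb R^d$ and discard three events:

1. $X_0$ lies in an outer ellipsoid. This has probability $o(1)$.
2. $I$ meets the outer ellipsoid of a critical point $a\notin A^*$. Estimating the swept volume gives probability $O((\rho_a/\rho)^{d-1})=o(1)$.
3. $I$ meets a lifted outer ellipsoid of a global minimizer, but the line misses the concentric inner one. The projections of the two ellipsoids along $\omega$ differ in area by $O(\eta\rho^{d-1})$, so the probability is $O(\eta)$.

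Outside these events, the first outer ellipsoid met by the orbit belongs to a global minimizer, and the line passes through the concentric inner ellipsoid. Until it enters the outer one, the orbit has speed at least $|\omega|t^{-1/(1+\eta)}$. It therefore enters within time $K\rho^{1-d}t^{1/(1+\eta)}=o(t)$.

As $g$ is Lipschitz, the inner ellipsoid is preceded on the line by a stretch of length $c\eta/\log t$ on which $g\le(1-\eta)/\log t$. Crossing this stretch takes time at least $c\eta\,t^{1/(1-\eta)}/\log t$, which exceeds $t$ for large $t$. So at time $t$ the orbit is still in the outer ellipsoid. Hence
$$\limsup_{t\to\infty}\operatorname{Prob}(\operatorname{dist}(X_t,A^*)\ge\varepsilon)\le K\eta$$
for every $\varepsilon>0$. Letting $\eta\to0$ completes the proof. □

**References**

[1] Andersson, M. and Guihéneuf, P.-A., Historic behaviour vs. physical measures for irrational flows with multiple stopping points. arXiv:2010.08945.

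[2] Benaïm, M. and Miclo, L., The asymptotic behavior of fraudulent algorithms. arXiv:2401.12605.

[3] Bouchaud, J.-P., 1992, Weak ergodicity breaking and aging in disordered systems. *Journal de Physique I*, **2**, 1705–1713.

[4] Bourgain, J., Golse, F. and Wennberg, B., 1998, On the distribution of free path lengths for the periodic Lorentz gas. *Communications in Mathematical Physics*, **190**, 491–508.

[5] Coates, D., Melbourne, I. and Talebi, A., Natural measures and statistical properties of non-statistical maps with multiple neutral fixed points. arXiv:2407.07286.

[6] Doney, R., 1997, One-sided local large deviation and renewal theorems in the case of infinite mean. *Probability Theory and Related Fields*, **107**, 451–465.

[7] Engquist, B., Ren, K. and Yang, Y., Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.

[8] Gouëzel, S., 2011, Correlation asymptotics from large deviations in dynamical systems with infinite measure. *Colloquium Mathematicum*, **125**, 193–212.

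[9] Hajek, B., 1988, Cooling schedules for optimal annealing. *Mathematics of Operations Research*, **13**, 311–329.

[10] Holley, R., Kusuoka, S. and Stroock, D., 1989, Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, **83**, 333–347.

[11] Locatelli, M., 2000, Simulated annealing algorithms for continuous global optimization: convergence conditions. *Journal of Optimization Theory and Applications*, **104**, 121–133.

[12] Ombach, J., 2007, A proof of convergence of general stochastic search for global minimum. *Journal of Difference Equations and Applications*, **13**, 795–802.

[13] Rényi, A., 1962, Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont*, **8**, 7–13.

[14] Rubenthaler, S., Rydén, T. and Wiktorsson, M., Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation. arXiv:math/0609353.
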